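\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Fb}{\bar F}
\newcommand{\uAA}{u_{\rm AA}^{k+1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Globalized Anderson acceleration without bounded coefficients:\\ finite reduction or superlinear convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bian and Li proved that their nonmonotone globalization of Anderson acceleration (AA) becomes pure AA after finitely many iterations and converges $r$-linearly with factor at most the contraction factor $c$. They assume that the mapping is differentiable at its fixed point and that the Anderson coefficients stay bounded. We change only the acceptance threshold of their method and obtain results that need no assumption on the coefficients, for every memory size and every initial point. One threshold gives residual $q$-linear convergence with factor at most $c$ for every contraction, differentiable or not. Another retains the guarantees of Bian and Li and, under differentiability alone, gives an $r$-factor at most the numerical radius of the Jacobian. Our main theorem concerns mappings with a H\"older remainder at the fixed point. With either threshold, the method reduces to pure AA after finitely many iterations and its residuals converge $q$-linearly, or else it converges with $r$-order greater than one. Hence the safeguard acts only $O(\log\log(1/{\rm tol}))$ times before the tolerance ${\rm tol}$ is reached. When any least-squares minimizer may be used, no threshold can improve this order.
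\end{abstract}

\noindent\textbf{Keywords:} Anderson acceleration, nonmonotone globalization, unbounded coefficients, linear and superlinear convergence, nonexpansive mapping.

\smallskip
\noindent\textbf{Mathematics Subject Classification (2020):} 65H10, 65B05, 65K10

\section{Introduction}
This paper concerns the computation of a solution of
\[
u=G(u),\qquad u\in\R^n,
\]
where $G:\R^n\to\R^n$ is contractive or nonexpansive in the Euclidean norm. We write $F(u):=G(u)-u$ for the residual, and $G_k:=G(u_k)$, $F_k:=F(u_k)$ along a sequence $\{u_k\}$. The classical methods are the Picard iteration $u_{k+1}=G_k$ and the Krasnosel'ski\u{\i}--Mann (KM) iteration $u_{k+1}=(1-\lambda)u_k+\lambda G_k$. Both can be very slow when the Lipschitz constant of $G$ is close to one.

Anderson acceleration (AA) \cite{Anderson,WalkerNi} seeks faster convergence by reusing a window of earlier iterates. With memory size $m$, let $I_k$ consist of the last $\min\{m,k\}+1$ indices. Pure AA solves
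\begin{equation}\label{eq:ls}
\min_{\alpha}\Big\|\sum\nolimits_{j\in I_k}\alpha_jF_j\Big\|\quad\text{s.t.}\quad\sum\nolimits_{j\in I_k}\alpha_j=1,
\end{equation}
and uses a minimizer $\alpha^k$ to set $u_{k+1}=\sum_{j\in I_k}\alpha_j^kG_j$.

For nonlinear mappings and $m\ge2$, the standard theory rests on hypotheses about the computed sequence. Toth and Kelley \cite{TothKelley} and Chen and Kelley \cite{ChenKelley} proved local $r$-linear convergence for smooth contractions under the condition
\begin{equation}\label{eq:bc}
\sup\nolimits_k\|\alpha^k\|_1<\infty,
\end{equation}
which cannot be checked in advance. The analyses in \cite{PollockRebholz,RohwedderSchneider} assume instead that the stored residual differences are sufficiently independent. Garner, Lerman and Zhang \cite{GLZ} and Lerman and Zhang \cite{LermanZhang} obtained factors below the contraction factor. In particular, the factor of AA on an affine contraction is at most the numerical radius of its matrix \cite[Theorem~5.1]{LermanZhang}. Their nonlinear results add a coefficient bound to \eqref{eq:ls}. Without it, some choices of minimizers diverge from initial points arbitrarily close to the solution \cite[Theorem~S7.2]{LermanZhang}. Quartz, Liu and De Sterck \cite{QLD} showed that pure AA with $m=1$ converges globally when the contraction factor is below $(3+2\sqrt5)/11$, and that no positive threshold of this kind exists for $m\ge2$.

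Stabilized variants constrain the coefficients \cite{ChenKelley}, regularize and safeguard the step \cite{FZB,Ouyang,ZOB}, or discard part of the history \cite{Chupin,Filtering}. Among them, the restarted and adaptive-depth methods of Chupin et al.\ \cite{Chupin} converge locally without assuming \eqref{eq:bc}, because their depth rules bound the coefficients. The work closest to ours is that of Bian and Li \cite{BianLi}. Their method GlobAA($m$) leaves \eqref{eq:ls} intact. It accepts the Anderson point if its residual is at most $\gamma_k$ times the largest residual in the window, and otherwise takes a KM step and clears the memory. For a contraction with factor $c$ that is differentiable at its fixed point, and under \eqref{eq:bc}, they proved finite reduction to pure AA, $r$-linear convergence with factor at most $c$, and residual $q$-linear convergence for $m=1$ \cite[Theorems~2.7, 2.10 and 2.11]{BianLi}. They also treated nonexpansive mappings \cite[Theorems~2.15 and 2.17]{BianLi}.

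The contribution of this paper is a convergence theory for GlobAA($m$) that does not assume \eqref{eq:bc}. This requires a different choice of $\gamma_k$, since the choices in \cite{BianLi} allow sublinear convergence on an analytic contraction (Proposition~\ref{prop:ex}). We give two strategies, $\cS_1$ and $\cS_2$, which use no constant of the problem and do not alter the coefficients. For every $m\ge1$, every initial point and every choice of minimizers in \eqref{eq:ls}, we prove the following.
\begin{itemize}
\item Both strategies converge linearly for every contraction, without differentiability. With $\cS_2$ and $\lambda=1$, the residuals converge $q$-linearly with factor at most $c$ (Theorem~\ref{thm:global}).
\item If the contraction is differentiable at its fixed point, the $r$-factor of $\cS_1$ is at most the worst-case factor of pure AA on the linearized problem, hence at most the numerical radius of the Jacobian. Finite reduction still holds whenever \eqref{eq:bc} does (Theorem~\ref{thm:diff}).
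\item If the linearization has a H\"older remainder, then with either strategy the method reduces to pure AA and its residuals converge $q$-linearly, or it converges with $r$-order greater than one (Theorem~\ref{thm:main}).
\end{itemize}
The last statement is our main result. Its proof shows, by comparing volumes spanned by successive windows, that the gain in \eqref{eq:ls} cannot collapse suddenly. The last two statements also cover nonexpansive mappings whose Jacobian at a fixed point has norm less than one.

Section~\ref{sec2} states the algorithm and the strategies, and its three subsections prove the three results. Section~\ref{sec3} gives an example showing that the superlinear alternative cannot be removed by any strategy. Section~\ref{sec4} concludes.

\section{Global Anderson acceleration without coefficient bounds}\label{sec2}
We first recall the method of Bian and Li. The number $\gamma_k$ enters only the acceptance test, so we select it after the subproblem has been solved.

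\begin{algo}[GlobAA($m$), \cite{BianLi}]
Choose $u_0\in\R^n$, $m\ge1$ and $\lambda\in(0,1]$, and set $\kappa_0=0$. For $k=0,1,\dots$, while $F_k\ne0$:
\begin{enumerate}
\item Set $m_k=\min\{m,k-\kappa_k\}$, $I_k=\{k-m_k,\dots,k\}$ and $W_k=\max_{j\in I_k}\|F_j\|$.
\item Take any minimizer $\alpha^k$ of \eqref{eq:ls}, and set $\uAA=\sum_{j\in I_k}\alpha_j^kG_j$.
\item Select $\gamma_k\in(0,1)$ and test
\begin{equation}\label{AC}
\|F(\uAA)\|\le\gamma_kW_k.\tag{AC}
\end{equation}
If \eqref{AC} holds, set $u_{k+1}=\uAA$ and $\kappa_{k+1}=\kappa_k$ (\emph{Anderson step}). Otherwise set $u_{k+1}=(1-\lambda)u_k+\lambda G_k$ and $\kappa_{k+1}=k+1$ (\emph{KM step}).
\end{enumerate}
\end{algo}

A run that stops has found a fixed point, so we consider only runs with $F_k\ne0$ for all $k$. Put
\[
\Fb_k:=\sum\nolimits_{j\in I_k}\alpha_j^kF_j,\qquad a_k:=\|\alpha^k\|_1\ge1 .
\]
The optimality conditions of \eqref{eq:ls} give
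\begin{equation}\label{eq:orth}
\langle\Fb_k,F_j\rangle=\|\Fb_k\|^2\quad\text{and}\quad\|\Fb_k\|\le\|F_j\|\qquad(j\in I_k).
\end{equation}
Note also that $k-m_k$ is non-decreasing and that iterations $k-m_k,\dots,k-1$ are Anderson steps.

Fix any $\eps\in(0,1/2]$. Our strategies take
\begin{equation}\label{eq:gamma}
\gamma_k=\frac{\max\{\theta_k\|\Fb_k\|,\tau_k\}}{W_k},\qquad
\theta_k=\min\Big\{c_k+\eps_k(1-c_k),\ 1-\eps\frac{W_{\kappa_k}}{W_0}\Big\},
\end{equation}
where
\begin{align*}
\cS_1:&\qquad \eps_k=\eps, &&\tau_k=\eps_kW_k/a_k;\\
\cS_2:&\qquad \eps_k=\eps/\log\big(e+\log(W_0/W_k)\big), &&\tau_k=\eps_k\|F_k\|/a_k.
\end{align*}
The number $c_k$ estimates the Lipschitz constant of $G$ from below. Let $c_k^-=0$ if $m_k=0$, and $c_k^-=c_{k-1}$ otherwise. We first test \eqref{AC} with $c_k=c_k^-$. If this test fails and $\Fb_k\ne0$, we compute the \emph{probe}
\begin{equation}\label{eq:probe}
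s_k=\frac{1}{\|F_k\|}\Big\|G\Big(u_k+\frac{\|F_k\|}{\|\Fb_k\|}\Fb_k\Big)-G_k\Big\|,
\end{equation}
set $c_k=\max\{c_k^-,s_k\}$, and let \eqref{AC} with this value decide the step.

Let $N_k$ be the number of iterations $j<k$ at which the first test fails. These include all KM steps. The first $k$ iterations use at most $k+1+2N_k$ evaluations of $G$. If $\{N_k\}$ is bounded, the method is eventually pure AA, both in its iterates and in its evaluations.

\begin{remark}
The first term in \eqref{eq:gamma} compares the new residual with the value predicted by \eqref{eq:ls}. Such a comparison is also used by Ouyang et al.\ \cite{Ouyang}, with a regularized subproblem and a known contraction factor. The term $\tau_k$ admits a step that misses the prediction, provided that its progress is commensurate with the size of its coefficients.
\end{remark}

\subsection{Global convergence without differentiability}\label{sec2.1}
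The following assumption is in force for the rest of Section~\ref{sec2}.

\begin{assumption}\label{ass1}
Either $G$ is contractive with factor $c<1$ and $\lambda\in(0,1]$, or $G$ is nonexpansive, has a fixed point, and $\lambda\in(0,1)$.
\end{assumption}

\begin{theorem}\label{thm:global}
With $\cS_1$ or $\cS_2$, we have $\gamma_k\in(0,1)$, and $\{W_k\}$ is non-increasing with limit zero. If $G$ is contractive and $c_\lambda:=1-\lambda+\lambda c$, the following hold for all $k\ge0$.
\begin{itemize}
\item[(i)] With $\cS_1$, $\|F_k\|\le q^k\|F_0\|$, where $q=\max\{c_\lambda,\,c+\eps(1-c),\,\eps^{1/(m+1)}\}<1$.
\item[(ii)] With $\cS_2$, $\|F_{k+1}\|\le\max\{c_\lambda,\,c+\eps_k(1-c)\}\|F_k\|$. In particular, for $\lambda=1$,
\[
\limsup_{k\to\infty}\frac{\|F_{k+1}\|}{\|F_k\|}\le c.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Put $c=c_\lambda=1$ in the nonexpansive case. Then $0\le c_k\le c$, and a KM step satisfies
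\begin{equation}\label{eq:km}
\|F_{k+1}\|\le\|G_{k+1}-G_k\|+(1-\lambda)\|F_k\|\le c_\lambda\|F_k\|.
\end{equation}
If $W_0\ge\dots\ge W_k$, then $0<\eps_k\le\eps\le1/2$, and so $0<\gamma_k\le1-\eps W_k/W_0$. Either kind of step then gives $\|F_{k+1}\|\le W_k$, whence $W_{k+1}\le W_k$. By induction these bounds hold for all $k$.

We prove $W_k\to0$ as in \cite[Theorem~2.15]{BianLi}. If the limit were positive, then $\bar\gamma:=\sup_k\gamma_k<1$. After an Anderson step at $k$, \eqref{AC} and \eqref{eq:km} bound all later residual norms by $\bar\gamma W_k$, so $W_{k+m+1}\le\bar\gamma W_k$. There are therefore only finitely many Anderson steps. The remaining KM steps give $F_k\to0$, which is a contradiction. Indeed, this follows from \eqref{eq:km} in the contractive case, and otherwise from the standard inequality $\|u_{k+1}-u^*\|^2\le\|u_k-u^*\|^2-\lambda(1-\lambda)\|F_k\|^2$, where $u^*$ is a fixed point.

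Now let $c<1$. Both $\theta_k$ and $\eps_k$ are at most $c+\eps_k(1-c)$. Together with \eqref{eq:orth} and \eqref{eq:km}, this proves (ii), as $\eps_k\to0$ for $\cS_2$. For $\cS_1$ we obtain $\|F_{k+1}\|\le\max\{q\|F_k\|,q^{m+1}W_k\}$, and (i) follows by induction.
\end{proof}

These bounds are enforced by the test. The substance of the next two subsections is that the test seldom interferes with AA.

\subsection{Global $r$-linear convergence with the factor of the linearized method}\label{sec2.2}
We use two levels of smoothness, each imposed at a single point.

\begin{assumption}\label{ass2}
$G$ is differentiable at a fixed point $u^*$, and $J:=G'(u^*)$ satisfies $c_*:=\|J\|<1$.
\end{assumption}

\begin{assumption}\label{ass3}
Assumption~\ref{ass2} holds, and for some $\nu\in(0,1]$,
\[
\|G(u)-u^*-J(u-u^*)\|=O(\|u-u^*\|^{1+\nu})\qquad\text{as }u\to u^*.
\]
\end{assumption}

If $G$ is contractive with factor $c$ near $u^*$, then $c_*\le c$. Assumption~\ref{ass3} holds with $\nu=1$ in the setting of \cite{TothKelley}. Below, $C$ denotes positive constants that do not depend on the iteration index and may change from line to line.

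\begin{lemma}\label{lem:local}
Let Assumption~\ref{ass2} hold, and use $\cS_1$ or $\cS_2$. Then $\|u_k-u^*\|\le C\|F_k\|$ for all $k$. There are $\theta\in(c_*,1)$ and a non-decreasing function $\omega\ge0$, with $\omega(t)\to0$ as $t\downarrow0$, such that the following hold for all large $k$, where $\Delta_k:=a_kW_k\,\omega(a_kW_k)$.
\begin{itemize}
\item[(i)] $\|F(\uAA)-J\Fb_k\|\le\omega(a_kW_k)\sum_{j\in I_k}|\alpha_j^k|\|F_j\|\le\Delta_k$.
\item[(ii)] $\theta_k\le\theta$.
\item[(iii)] If iteration $k$ is a KM step, then $(1-\theta)\eps_k\max\{\|\Fb_k\|,\tau_k\}\le3\Delta_k$.
\item[(iv)] If $\uAA$ is accepted after a probe and $4\Delta_k\le(1-\theta)\eps_k\|\Fb_k\|$, then $c_k\ge c_k^-+(1-\theta)\eps_k/2$.
\end{itemize}
Under Assumption~\ref{ass3}, we may take $\omega(t)=Lt^\nu$ for a constant $L>0$.
\end{lemma}

\begin{proof}
We begin with an argument from \cite[Theorem~2.17]{BianLi}. Choose $c'<1$ and $\rho>0$ with $\|G(v)-u^*\|\le c'\|v-u^*\|$ for $\|v-u^*\|\le\rho$. Given $u$, take $v$ on the segment $[u^*,u]$ with $\|v-u^*\|=\min\{\rho,\|u-u^*\|\}$. Then $\|u-u^*\|\le\|F(u)\|+\|u-v\|+c'\|v-u^*\|$, that is,
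\[
\|F(u)\|\ge(1-c')\min\{\rho,\|u-u^*\|\}.
\]
Since $0\ne F_k\to0$, there is $C_0$ with $\|u_k-u^*\|+\|F_k\|\le C_0\|F_k\|$ for all $k$.

Let $R(u)=G(u)-u^*-J(u-u^*)$, and let $\omega_0(t)\le2$ be the supremum of $\|R(u)\|/\|u-u^*\|$ over $0<\|u-u^*\|\le t$. Take $\omega(t)=2C_0\omega_0(C_0t)$ or, under Assumption~\ref{ass3}, a majorant $Lt^\nu$ of this function.

(i) From $F(u)=(J-I)(u-u^*)+R(u)$ and $G_j=u_j+F_j$ we get $(J-I)(G_j-u^*)=JF_j-R(u_j)$. Hence
\[
F(\uAA)=J\Fb_k-\sum\nolimits_{j\in I_k}\alpha_j^kR(u_j)+R(\uAA).
\]
This proves (i), because $\|\uAA-u^*\|\le C_0\sum_j|\alpha_j^k|\|F_j\|\le C_0a_kW_k$. The two points in \eqref{eq:probe} lie within $C_0\|F_k\|$ of $u^*$. So whenever a probe is computed,
\begin{equation}\label{eq:sk}
\Big|s_k-\frac{\|J\Fb_k\|}{\|\Fb_k\|}\Big|\le\omega(W_k),\qquad\text{and thus}\qquad\|F(\uAA)\|\le c_k\|\Fb_k\|+2\Delta_k.
\end{equation}

(ii) If there are finitely many KM steps, the second term in the definition of $\theta_k$ is eventually a constant less than one. Otherwise $\kappa_k\to\infty$, and \eqref{eq:sk} gives $c_k\le c_*+\omega(W_{\kappa_k})$. Then $\theta_k\le(1+c_k)/2\le(1+c_*)/2+o(1)$.

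(iii) We may assume that there are infinitely many KM steps. The second term in the definition of $\theta_k$ then tends to one. By (ii), for large $k$ we have $\theta_k=c_k+\eps_k(1-c_k)\le\theta$, so $c_k\le\theta$ and $\theta_k\ge c_k+(1-\theta)\eps_k$. A rejection and \eqref{eq:sk} give $(1-\theta)\eps_k\|\Fb_k\|\le2\Delta_k$, which is also true if $\Fb_k=0$. The bound on $\tau_k$ follows from $\tau_k<\|F(\uAA)\|\le\|\Fb_k\|+\Delta_k$.

(iv) Let $\theta_k^-$ be the value of $\theta_k$ in the first test. The two tests have different outcomes, so $\theta_k^-<\theta_k\le\theta$. Hence $\theta_k^-=c_k^-+\eps_k(1-c_k^-)\ge c_k^-+(1-\theta)\eps_k$. Now combine $\theta_k^-\|\Fb_k\|<\|F(\uAA)\|$ with \eqref{eq:sk}.
\end{proof}

Fix this $\theta$. We call iteration $k$ \emph{regular} if it is an Anderson step and
\[
\|F_{k+1}\|\le\theta\|\Fb_k\|.
\]
Such a step keeps $F_{k+1}$ away from the affine hull of the stored residuals, which controls the next coefficients. This mechanism is known from the adaptive-depth analysis in \cite{Chupin}.

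\begin{lemma}\label{lem:coef}
If iterations $k-m_k,\dots,k-1$ are regular, then the minimizer $\alpha^k$ is unique and $a_k\le C(W_k/\|F_k\|)^m$, where $C$ depends only on $m$ and $\theta$.
\end{lemma}

\begin{proof}
Let $l=k-m_k$, and let $x_j=\Fb_j/\|\Fb_j\|$ for $l\le j<k$. Since $\{l,\dots,j\}\subset I_j$, \eqref{eq:orth} and regularity give
\[
\langle x_j,F_i-F_l\rangle=0\quad(l\le i\le j),\qquad\langle x_j,F_l-F_{j+1}\rangle\ge(1-\theta)\|\Fb_j\|\ge(1-\theta)\|F_k\|.
\]
Thus the vectors $F_i-F_l$, $l<i\le k$, are linearly independent, and $\alpha^k$ is unique. Taking the inner product of $\Fb_k-F_l=\sum_{i>l}\alpha_i^k(F_i-F_l)$ with $x_j$ yields
\[
|\alpha_{j+1}^k|\le B\Big(1+\sum\nolimits_{i>j+1}|\alpha_i^k|\Big),\qquad B:=\frac{2W_k}{(1-\theta)\|F_k\|}\ge1.
\]
Backward induction gives $1+\sum_{i>l}|\alpha_i^k|\le(1+B)^m$. As the coefficients sum to one, $a_k\le2(1+B)^m$.
\end{proof}

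The next lemma shows that an iteration can fail to be regular only where $W_k$ drops sharply.

\begin{lemma}\label{lem:drop}
Consider either of the following cases.
\begin{itemize}
\item[(a)] Assumption~\ref{ass2} holds, the strategy is $\cS_1$, and $\eta\in(0,1)$ is fixed.
\item[(b)] Assumption~\ref{ass3} holds, the strategy is $\cS_1$ or $\cS_2$, and $\eta=W_{k-m}^{\xi}$ with a fixed $\xi\in(0,\nu/(3m+2)]$.
\end{itemize}
For every sufficiently large $k$ with $W_{k+m+1}\ge\eta W_{k-m}$, iteration $k$ is regular, $\|F_{k+1}\|\ge W_{k+m+1}$, and $a_k\le C\eta^{-m}$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Anderson steps that are not regular.} Let $i$ be a large index of such a step. Then $\|F_{i+1}\|>\theta\|\Fb_i\|\ge\theta_i\|\Fb_i\|$, so acceptance implies $\|F_{i+1}\|\le\tau_i\le W_i/a_i$. Lemma~\ref{lem:local}(i) also gives $\|F_{i+1}\|\le(c_*/\theta)\|F_{i+1}\|+\Delta_i$. Therefore
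\begin{equation}\label{eq:psi}
\|F_{i+1}\|\le\psi(W_i)W_i,\qquad\psi(t):=\sup_{a\ge1}\min\Big\{\frac1a,\ \frac{a\,\omega(at)}{\theta-c_*}\Big\}.
\end{equation}
The function $\psi$ is non-decreasing. It tends to zero as $t\downarrow0$, since $\psi(t)\le\max\{1/M,M\omega(Mt)/(\theta-c_*)\}$ for every $M\ge1$. In case (b), $a\,\omega(at)\le La^2t^\nu$, so $\psi(t)\le Ct^{\nu/3}$.

Regular steps and KM steps do not increase the residual norm. By \eqref{eq:psi} and induction, $\|F_j\|\le\max\{\|F_i\|,\psi(W_i)W_i\}$ for every large $i$ and all $j\ge i$. In particular,
\begin{equation}\label{eq:keep}
W_{i+m}\le\max\{\|F_i\|,\psi(W_i)W_i\}.
\end{equation}

\textbf{Step 2: The coefficient bound.} Let $k$ be as in the statement. In both cases $\psi(W_{k-m})<\eta$ for large $k$. For $k-m\le i\le k+1$ it follows that $W_{i+m}\ge W_{k+m+1}>\psi(W_i)W_i$, and then \eqref{eq:keep} gives $\|F_i\|\ge W_{k+m+1}$. By \eqref{eq:psi}, every Anderson step among $k-m,\dots,k$ is regular. Since $\|F_k\|\ge\eta W_k$, Lemma~\ref{lem:coef} yields $a_k\le C\eta^{-m}$.

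\textbf{Step 3: Acceptance.} For both strategies, $\tau_k\ge\eps_k\eta W_k/a_k$. If iteration $k$ were a KM step, Lemma~\ref{lem:local}(iii) would give
\[
(1-\theta)\eps_k^2\eta\le3a_k^2\,\omega(a_kW_k).
\]
In case (a), the left side is constant and the right side tends to zero. In case (b), we have $\eta\ge W_k^\xi$ and obtain $\eps_k^2\le CW_k^{\nu-(3m+1)\xi}$. This fails for large $k$, because the exponent is positive and $1/\eps_k=O(\log\log(1/W_k))$. Hence iteration $k$ is an Anderson step, and it is regular by Step 2.
\end{proof}

To state the rate, consider the residuals of pure AA for the linear mapping $J$. Given $r_{-m},\dots,r_0$ in the unit ball, let $y_j$ be the point of least norm in the affine hull of $r_{j-m},\dots,r_j$, and let $r_{j+1}=Jy_j$ for $j\ge0$. Let $\Phi(T)$ be the supremum of $\|r_T\|$ over all such initial windows, and define
\[
\varrho_m(J):=\limsup_{T\to\infty}\Phi(T)^{1/T},\qquad w(J):=\max\{|z^*Jz|:z\in\mathbb{C}^n,\ \|z\|=1\}.
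\]
Then
\begin{equation}\label{eq:nr}
\varrho_m(J)\le w(J)\le c_*.
\end{equation}
The first inequality is the numerical radius bound of Lerman and Zhang \cite[Theorem~5.1]{LermanZhang}; we verify it for arbitrary initial windows. Let $T\ge2$ and $r_T\ne0$, so that $y_0,\dots,y_{T-1}$ are nonzero. Put $x_j=y_j/\|y_j\|$ and $z(t)=\sum_{j=0}^{T-1}e^{\mathrm{i}jt}x_j$. Since $\|y_{j+1}\|^2=\langle y_{j+1},Jy_j\rangle$,
\[
\sum_{j=0}^{T-2}\frac{\|y_{j+1}\|}{\|y_j\|}=\sum_{j=0}^{T-2}\langle x_{j+1},Jx_j\rangle=\frac1{2\pi}\int_0^{2\pi}e^{\mathrm{i}t}z(t)^*Jz(t)\,dt\le T\,w(J).
\]
The arithmetic--geometric mean inequality gives $\|r_T\|\le\|y_{T-1}\|\le e\,w(J)^{T-1}$, as required.

\begin{theorem}\label{thm:diff}
Let Assumptions~\ref{ass1} and \ref{ass2} hold, and use $\cS_1$.
\begin{itemize}
\item[(i)] For every $m\ge1$,
\[
\limsup_{k\to\infty}\|u_k-u^*\|^{1/k}=\limsup_{k\to\infty}\|F_k\|^{1/k}\le\varrho_m(J)\le w(J)\le c_*.
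\]
\item[(ii)] $N_k=o(\log(1/W_k))$.
\item[(iii)] If \eqref{eq:bc} holds, then $\{N_k\}$ is bounded, so the method reduces to pure AA after finitely many iterations.
\item[(iv)] If $m=1$, then \eqref{eq:bc} holds and $\limsup_k\|F_{k+1}\|/\|F_k\|\le c_*$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix $q\in(\varrho_m(J),1)$ and $T$ with $\Phi(T)<q^T$. We claim that $W_{k+T+3m}\le q^TW_k$ for all large $k$. Suppose that this fails for infinitely many $k$. For such $k$ large, Lemma~\ref{lem:drop}(a) applies with $\eta=q^T$ to each iteration $i=k+m,\dots,k+2m+T-1$. These iterations are regular, their coefficients are uniformly bounded, and $\|F_{k+2m+T}\|\ge q^TW_k$. Their windows are full for $i\ge k+2m$.

Pass to a subsequence along which these coefficients converge for $i\ge k+2m$, and $F_{k+2m+j}/W_k\to r_j$ for $-m\le j\le T$. For $0\le j<T$, the limit $y_j$ of $\Fb_{k+2m+j}/W_k$ lies in the affine hull of $r_{j-m},\dots,r_j$. It is the point of least norm there by \eqref{eq:orth}, and $r_{j+1}=Jy_j$ by Lemma~\ref{lem:local}(i). Thus $q^T\le\|r_T\|\le\Phi(T)$, a contradiction.

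The claim gives $\limsup_kW_k^{1/k}\le q^{T/(T+3m)}$. Let $T\to\infty$ and then $q\downarrow\varrho_m(J)$. Statement (i) follows from \eqref{eq:nr} and $\|F_k\|/2\le\|u_k-u^*\|\le C\|F_k\|$.

(ii) Fix $\eta\in(0,1)$, and call $j\ge m$ \emph{fast} if $W_{j+m+1}<\eta W_{j-m}$. By summing logarithms, the number $n_k$ of fast indices $j<k$ satisfies
\[
n_k\le m+(2m+1)\frac{\log(W_0/W_k)}{\log(1/\eta)}.
\]
By Lemma~\ref{lem:drop}(a), a large index $j$ that is not fast is regular, with $\|\Fb_j\|\ge\eta W_j$ and $\Delta_j=o(W_j)$. By Lemma~\ref{lem:local}(iv), a probe at such an index raises $c_j$ by at least $(1-\theta)\eps/2$. As $c_j\le1$, this happens at most $C_1:=2/((1-\theta)\eps)$ times in any stretch without a KM step. There are at most $n_k+O(1)$ KM steps before $k$, so $N_k\le(1+C_1)n_k+O(1)$. Since $\eta$ is arbitrary and $C_1$ does not depend on it, (ii) follows.

(iii) Under \eqref{eq:bc}, $\tau_k\ge W_k/C$ and $\Delta_k=o(W_k)$. Lemma~\ref{lem:local}(iii) then excludes KM steps for large $k$. If a later step needs a probe, then $\tau_k<\|F_{k+1}\|\le\|\Fb_k\|$, so $\Delta_k=o(\|\Fb_k\|)$. By Lemma~\ref{lem:local}(iv), this happens only finitely often.

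(iv) We adapt the induction in \cite[Theorem~2.11]{BianLi}; compare also \cite{QLD,TothKelley}. Fix $q\in(1-\lambda+\lambda c_*,1)$. By (i), infinitely many $k$ satisfy $\|F_k\|\le q\|F_{k-1}\|$. At such an index, either $m_k=0$ or
\[
|\alpha_{k-1}^k|\le\frac{\|F_k\|}{\|F_k-F_{k-1}\|}\le\frac{\|F_k\|}{(1-q)\|F_{k-1}\|}.
\]
In both cases $a_k\le3/(1-q)$ and $\sum_j|\alpha_j^k|\|F_j\|\le3\|F_k\|/(1-q)$. Lemma~\ref{lem:local}(i) gives
\begin{equation}\label{eq:m1}
\|F(\uAA)\|\le(c_*+o(1))\|F_k\|.
\end{equation}
A KM step gives $F_{k+1}=((1-\lambda)I+\lambda J)F_k+o(\|F_k\|)$. So if $k$ is large, $\|F_{k+1}\|\le q\|F_k\|$ for either kind of step, and by induction this persists. Hence \eqref{eq:bc} holds, and (iii) and \eqref{eq:m1} finish the proof.
\end{proof}

\begin{remark}
By Theorems~\ref{thm:global} and \ref{thm:diff}, the single strategy $\cS_1$ gives GlobAA($m$) all the convergence properties established in \cite{BianLi}, under the hypotheses used there. For the rates, \eqref{eq:bc} is no longer needed. Moreover, every bound on the factor of linear AA that is uniform over initial windows becomes, by (i), a global bound for the nonlinear method.
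\end{remark}

\subsection{Finite reduction to pure AA or superlinear convergence}\label{sec2.3}
We now turn to finite reduction without \eqref{eq:bc}. Let $E_l$ be the range of $J^l$. Let $d\le n$ be the least nonnegative integer with $E_d=E_{d+1}$, and put $E=E_d$. Thus $d=0$ when $J$ is invertible. Since $J$ maps $E$ onto itself, there is $\mu\in(0,1]$ with $\|Jx\|\ge\mu\|x\|$ for all $x\in E$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass1} and \ref{ass3} hold, and use $\cS_1$ or $\cS_2$ with any $m\ge1$. There are positive integers $p$ and $T$, depending only on $m$, $d$ and $\nu$, such that every run satisfies at least one of the following statements.
\begin{itemize}
\item[(I)] The method reduces to pure AA after finitely many iterations. For all large $k$, the minimizer of \eqref{eq:ls} is unique and $\|F_{k+1}-J\Fb_k\|\le CW_k^{\nu/4}\|\Fb_k\|$. In particular,
\[
\limsup_{k\to\infty}\frac{\|F_{k+1}\|}{\|F_k\|}\le c_*.
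\]
\item[(II)] $W_{k+T}\le W_k^{1+1/p}$ for all large $k$. In particular, $u_k\to u^*$ with $r$-order at least $(1+1/p)^{1/T}>1$.
\end{itemize}
In both cases $N_k=O(\log\log(1/W_k))$. In case (I) with $\cS_1$, $\{N_k\}$ can be bounded independently of $k$ unless (II) also holds.
\end{theorem}

By Lemmas~\ref{lem:local} and \ref{lem:coef}, a sequence of regular steps continues as long as $\|\Fb_k\|$ is not too small compared with $W_k$. We therefore need a \emph{lower} bound on the gain
\[
g_k:=\|\Fb_k\|/\|F_k\|\le1.
\]
Write $\vol(x_1,\dots,x_l)=\|x_1\wedge\dots\wedge x_l\|$ for the volume of the parallelepiped spanned by $x_1,\dots,x_l$. We use three elementary facts.
\begin{itemize}
\item[(V1)] Adding a vector multiplies the volume by its distance to the span of the others.
\item[(V2)] For vectors in the unit ball, $|\vol(x_1,\dots,x_l)-\vol(x_1',\dots,x_l')|\le\sum_i\|x_i-x_i'\|$.
\item[(V3)] Applying $J$ to $l$ vectors in $E$ multiplies their volume by a number in $[\mu^l,1]$.
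\end{itemize}
With $\hat F_j=F_j/\|F_j\|$, define
\[
U_k:=\vol(\hat F_{k-m+1},\dots,\hat F_k)\le1,\qquad Q_k:=\frac{g_{k-m}\cdots g_k}{U_k}.
\]
Finally, set
\[
D=(d+2)(m+1),\qquad\delta=\frac{\nu}{2(D+2)},
\]
and call an index $k\ge D$ \emph{steady} if iterations $k-D,\dots,k-1$ are regular and $\|F_k\|\ge\|F_{k-D}\|^{1+\delta}$.

\begin{lemma}\label{lem:vol}
Under the hypotheses of Theorem~\ref{thm:main}, there is $\Gamma\ge1$ such that every sufficiently large steady index $k$ has the following properties.
\begin{itemize}
\item[(i)] $U_{k-1}$ and $U_k$ are positive, $Q_k\ge Q_{k-1}/\Gamma$, and $g_k\ge Q_k/\Gamma$.
\item[(ii)] If $g_k\ge\|F_{k-D}\|^\delta$, then iteration $k$ is regular, $\Delta_k\le CW_k^{\nu/4}\|\Fb_k\|$, and $\|F_{k+1}\|\ge g_k\|F_k\|/\Gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\zeta=\|F_{k-D}\|$ and $h=(d+1)L\zeta^{\nu/2}$. Both tend to zero as $k\to\infty$. Put also $\beta=(1-\theta)/2$.

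\textbf{Step 1: The nonlinear terms and the distance to $E$.} Let $k'=k-D+m$. For $k'\le j\le k$ we have $m_j=m$, $W_j\le\zeta$ and $\|F_j\|\ge\zeta^{1+\delta}$. For large $k$, Lemma~\ref{lem:coef} gives
\[
a_j\le C\zeta^{-m\delta}\le A:=\zeta^{-(m+1)\delta},\qquad\Delta_j\le\Delta:=LA^2\zeta^{1+\nu}.
\]
We claim that, for $0\le l\le d$,
\[
\dist(\Fb_j,E_l)\le lA^l\Delta\qquad(k'+l(m+1)\le j\le k).
\]
This is trivial for $l=0$. If it holds for $l$, then Lemma~\ref{lem:local}(i) gives $\dist(F_{j+1},E_{l+1})\le(l+1)A^l\Delta$ for the indices $j<k$ in this range. For $j\ge k'+(l+1)(m+1)$, this covers every residual in the window $I_j$, and $a_j\le A$ proves the claim for $l+1$. Now $k'+d(m+1)=k-m-2$ and $(d+1)A^d\Delta=h\zeta^{1+2\delta}$. Hence
\begin{equation}\label{eq:small}
\max\{\Delta_j,\ \dist(\Fb_j,E)\}\le h\zeta^{1+2\delta}\qquad(k-m-1\le j\le k).
\end{equation}

\textbf{Step 2: Volumes of the mixed residuals.} For $k-m-1\le j\le k-1$, regularity gives $\|\Fb_j\|\ge\|F_{j+1}\|\ge\zeta^{1+\delta}$. Set
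\[
x_j=\Fb_j/\|\Fb_j\|,\qquad v_j=\vol(x_j,\dots,x_{k-1}).
\]
If $j<i\le k-1$, then $j,j+1\in I_i$, so $x_i$ is orthogonal to $F_j-F_{j+1}$ by \eqref{eq:orth}. On the other hand, $\langle x_j,F_j-F_{j+1}\rangle\ge(1-\theta)\|\Fb_j\|$ and $\|F_j-F_{j+1}\|\le2\|F_j\|$. Thus $x_j$ has distance at least $\beta g_j$ from the span of $x_{j+1},\dots,x_{k-1}$. By (V1),
\begin{equation}\label{eq:v}
v_{k-1}=1,\qquad v_j\ge\beta g_jv_{j+1}\qquad(k-m-1\le j\le k-2).
\end{equation}
Since $g_j\ge\|F_{j+1}\|/\|F_j\|$, all these volumes are at least $\beta^m\zeta^\delta$. As $\delta<\nu/2$, it follows that $h=o(v_j)$.

\textbf{Step 3: Volumes of the actual residuals.} For $k-m-1\le j\le k-1$, let $x_j'$ be the orthogonal projection of $x_j$ onto $E$, and let $z_j=F_{j+1}/\|\Fb_j\|$. By \eqref{eq:small} and Lemma~\ref{lem:local}(i),
\[
\|x_j-x_j'\|\le h,\qquad\|z_j-Jx_j'\|\le2h.
\]
Consequently $\mu/2\le\mu-3h\le\|z_j\|\le1$. By (V2) and (V3),
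\[
\mu^{m+1}v_j-3(m+1)h\le\vol(z_j,\dots,z_{k-1})\le v_j+3(m+1)h.
\]
Normalizing the vectors $z_j$ and using $h=o(v_j)$, we obtain
\begin{equation}\label{eq:transfer}
v_j/C\le\vol(\hat F_{j+1},\dots,\hat F_k)\le Cv_j\qquad(k-m-1\le j\le k-1).
\end{equation}
In particular $F_{k-m},\dots,F_k$ are linearly independent, so $U_{k-1},U_k>0$.

\textbf{Step 4: Proof of (i).} Take the inner product of $\Fb_k$ with $x_{k-1}$ and use \eqref{eq:orth} at the index $k-1$. This gives
\[
\alpha_k^k\big(\|\Fb_{k-1}\|-\langle x_{k-1},F_k\rangle\big)=\|\Fb_{k-1}\|-\langle x_{k-1},\Fb_k\rangle.
\]
Since $\|\Fb_k\|\le\|F_k\|\le\theta\|\Fb_{k-1}\|$, we get $\alpha_k^k\ge(1-\theta)/(1+\theta)\ge\beta$. The distance from $F_k$ to the span of $F_{k-m},\dots,F_{k-1}$ is therefore at most $\|\Fb_k\|/\beta$. By (V1), \eqref{eq:transfer} and \eqref{eq:v},
\[
g_kU_{k-1}\ge\beta\vol(\hat F_{k-m},\dots,\hat F_k)\ge\frac{v_{k-m-1}}{C}\ge\frac{g_{k-m-1}v_{k-m}}{C}\ge\frac{g_{k-m-1}U_k}{C}.
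\]
This is the inequality $Q_k\ge Q_{k-1}/C$. Similarly, $U_k\ge v_{k-m}/C\ge g_{k-m}\cdots g_{k-1}/C$, which is $Q_k\le Cg_k$. Choose $\Gamma$ larger than these constants and than $2/\mu$.

\textbf{Step 5: Proof of (ii).} If $g_k\ge\zeta^\delta$, then $\|\Fb_k\|\ge\zeta^{1+2\delta}$. By \eqref{eq:small}, both $\Delta_k$ and $\dist(\Fb_k,E)$ are at most $h\|\Fb_k\|$. From $\zeta^2\le\zeta^{1+\delta}\le W_k$ we get $h\le CW_k^{\nu/4}=o(\eps_k)$. Thus Lemma~\ref{lem:local}(iii) excludes a KM step. As in Step 3,
\[
(\mu-3h)\|\Fb_k\|\le\|F_{k+1}\|\le(c_*+h)\|\Fb_k\|,
\]
which proves (ii) for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T=D+2m$, and choose an integer $p$ with $(1+2/p)^D\le1+\delta$. Then $2D/p\le\delta$, so $4/p\le\delta$ and $1/p\le\nu/(3m+2)$. If (II) holds, then $N_k\le k=O(\log\log(1/W_k))$. We assume from now on that (II) fails.

\textbf{Step 1: An initial block of regular steps.} There are arbitrarily large $l$ with $W_{l+T}>W_l^{1+1/p}$. Fix one so large that the preceding lemmas apply to all indices from $l$ on, and that
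\begin{equation}\label{eq:large}
W_l^{1/p}<\Gamma^{-p(m+1)-3}.
\end{equation}
Put $K=l+m+D$. For $K-D\le j\le K-1$ we have $W_{j+m+1}\ge W_{l+T}>W_{j-m}^{1+1/p}$. By Lemma~\ref{lem:drop}(b), these iterations are regular, and $\|F_K\|\ge W_{l+T}$. Hence
\begin{equation}\label{eq:start}
\|F_K\|\ge\|F_j\|^{1+1/p}\qquad(K-D\le j\le K).
\end{equation}

\textbf{Step 2: All later steps are regular.} We prove by induction that, for every $j\ge K-D$,
\begin{equation}\label{eq:ind}
\text{iteration $j$ is regular}\quad\text{and}\quad\|F_{j+1}\|\ge\|F_j\|^{1+2/p}.
\end{equation}
For $j<K$ this follows from Step 1. Let $k\ge K$, and suppose that \eqref{eq:ind} holds for $K-D\le j<k$. By the choice of $p$, all the indices $K,\dots,k$ are steady. For $K\le t\le k$, Lemma~\ref{lem:vol}(i), together with $U_{t-1}\le1$ and $g_j\ge\|F_{j+1}\|/\|F_j\|$, gives
\begin{equation}\label{eq:harnack}
g_k\ge\Gamma^{-(k-t+2)}Q_{t-1}\ge\Gamma^{-(k-t+2)}\frac{\|F_t\|}{\|F_{t-m-1}\|}.
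\end{equation}
We can choose $t$ in this range such that
\[
k-t\le p(m+1)\qquad\text{and}\qquad\frac{\|F_t\|}{\|F_{t-m-1}\|}\ge\|F_k\|^{1/p}.
\]
Indeed, if $k-K\le p(m+1)$, then $t=K$ works by \eqref{eq:start}. Otherwise consider $t=k-i(m+1)$ for $0\le i<p$. The product of the corresponding $p$ ratios is $\|F_k\|/\|F_{k-p(m+1)}\|\ge\|F_k\|$, so one of them is at least $\|F_k\|^{1/p}$.

With this $t$, \eqref{eq:harnack} and \eqref{eq:large} yield
\[
g_k\ge\Gamma^{-p(m+1)-2}\|F_k\|^{1/p}\ge\Gamma\|F_k\|^{2/p}.
\]
As $k$ is steady, $\|F_k\|^{2/p}\ge\|F_{k-D}\|^{4/p}\ge\|F_{k-D}\|^\delta$. Lemma~\ref{lem:vol}(ii) now shows that iteration $k$ is regular and that $\|F_{k+1}\|\ge\|F_k\|^{1+2/p}$. This completes the induction.

\textbf{Step 3: Conclusion.} Every iteration $k\ge K$ is a regular Anderson step, and Step 2 also gave $\Delta_k\le CW_k^{\nu/4}\|\Fb_k\|$ through Lemma~\ref{lem:vol}(ii). Lemmas~\ref{lem:local}(i) and \ref{lem:coef} now prove (I). By Lemma~\ref{lem:local}(iv), a probe at a large index $j<k$ raises $c_j$ by at least $(1-\theta)\eps_j/2\ge(1-\theta)\eps_k/2$. The estimate is never reset again and never exceeds one. Hence $N_k=O(1/\eps_k)$, which is $O(1)$ for $\cS_1$ and $O(\log\log(1/W_k))$ for $\cS_2$.
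\end{proof}

\begin{remark}
Theorem~\ref{thm:main} excludes no initial point, and it requires neither symmetry nor invertibility of $J$. At a large steady index, (V2) shows that the $m+1$ vectors $x_j'\in E$ in the proof of Lemma~\ref{lem:vol} are linearly independent. Hence (II) always holds if $\dim E\le m$, that is, if $J$ has at most $m$ nonzero eigenvalues counted with algebraic multiplicity.
\end{remark}

\section{An example on the limits of globalization}\label{sec3}
Consider the analytic scalar mapping
\begin{equation}\label{eq:ex}
G(u)=\frac u2+\frac{\sqrt{1+u^2}-1}{8}.
\end{equation}
It satisfies $G(0)=0$, $3/8<G'<5/8$ and $G''>0$. Like the divergence example of Lerman and Zhang \cite[Theorem~S7.2]{LermanZhang}, the next result exploits the freedom to choose among the minimizers of \eqref{eq:ls}.

\begin{proposition}\label{prop:ex}
Apply GlobAA($m$) to \eqref{eq:ex} with $m\ge2$, $\lambda\in(0,1]$ and $u_0\ne0$.
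\begin{itemize}
\item[(i)] Suppose that $\gamma_k$ is selected before $\alpha^k$ and tends to one on every infinite run, as in the strategies of \cite{BianLi} for contractive mappings. Then the minimizers can be chosen so that $|F_k|^{1/k}\to1$.
\item[(ii)] For every strategy, the minimizers can be chosen so that the run is infinite and the number of KM steps among the first $k$ iterations is at least
\[
\lfloor k/3\rfloor\ge\tfrac13\log_2\log(e+1/W_k)-C.
\]
\end{itemize}
\end{proposition}

\begin{proof}
We keep the points in each window distinct and nonzero. A KM step, or an Anderson step with $m_k=0$, preserves this property and gives $\frac38|u_k|\le|u_{k+1}|<|u_k|$. If $m_k=0$, the trial residual is at most $\frac58|F_k|$ in modulus. If $m_k=1$, the trial point is the secant point. In terms of divided differences, it is
\begin{equation}\label{eq:secant}
t=u_k-\frac{F_k}{F[u_{k-1},u_k]}=u_{k-1}u_k\frac{F[0,u_{k-1},u_k]}{F[u_{k-1},u_k]}.
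\end{equation}
It differs from $u_{k-1}$ and $u_k$ because their residuals are nonzero, and from $0$ because $F''>0$. Also,
\[
|F(t)|=\Big|1-\frac{F[u_k,t]}{F[u_{k-1},u_k]}\Big|\,|F_k|\le\tfrac23|F_k|.
\]
If $m_k\ge2$, strict convexity makes any three of the vectors $(1,F_j,G_j)$, $j\in I_k$, linearly independent. So for every $t\in\R$ there is a feasible $\alpha^k$ with $\Fb_k=0$ and $\uAA=t$. Any such $\alpha^k$ minimizes \eqref{eq:ls}.

(i) Whenever $m_k\ge2$, choose $t$ outside the window with $\gamma_k^2W_k\le|F(t)|\le\gamma_kW_k$. Once $\gamma_k\ge2/3$, every trial point is accepted. Thus $m_k\ge2$ and $|F_{k+1}|\ge\gamma_k^2|F_k|$ for all large $k$. As $\gamma_k\to1$ and $|F_k|\le W_0$, the claim follows.

(ii) Whenever $m_k=2$, choose $t$ with $|F(t)|>W_k$, which forces a KM step. Any three consecutive iterations then contain a KM step. The iterates are bounded since $W_k\le W_0$, and $|u_{k-1}|\ge|u_k|$ when $m_k=1$. By \eqref{eq:secant} and $F''>0$, there is $b>0$ such that every iteration satisfies $|u_{k+1}|\ge b|u_k|^2$. Therefore $b|u_k|\ge(b|u_0|)^{2^k}$. Since $W_k\ge\frac38|u_k|$, we get $\log(e+1/W_k)\le C2^k$, which proves (ii).
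\end{proof}

Part (i) shows that \eqref{eq:bc} cannot simply be deleted from the rate theorem of \cite{BianLi}. Part (ii) shows that no strategy guarantees finite reduction for all choices of minimizers, and that the order $\log\log(1/W_k)$ in Theorem~\ref{thm:main} is optimal in that generality.

\section{Conclusion}\label{sec4}
With suitable acceptance thresholds, GlobAA($m$) converges linearly for every contraction, without differentiability or bounded coefficients. Differentiability at the fixed point yields the worst-case factor of linearized AA. A H\"older remainder yields either finite reduction to pure AA, with $q$-linearly convergent residuals for every memory size, or convergence with $r$-order greater than one.

The analysis assumes exact solutions of the least-squares problems, and we have not tried to optimize the $r$-order. We do not know whether every run reduces to pure AA or converges superlinearly under differentiability alone. We also do not know whether the lower bound of Proposition~\ref{prop:ex}(ii) persists, for some smooth contraction, when the minimizer of least norm is always used.

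\end{document}
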